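# A Short Proof That Proactive Flow Setup Is NP-Hard and Has No FPTAS Unless P = NP

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller in a software-defined mobile edge network can avoid setup latency by installing flow rules before users move. Zeng et al. showed that maximizing the resulting hit ratio under default routing is NP-hard and, unless P = NP, has no fully polynomial-time approximation scheme (FPTAS). Their argument simulates the multiple knapsack problem and then applies a general theorem on strongly NP-hard problems. We give a shorter proof that uses only the NP-hardness of maximum independent set. Every demand, capacity and nonzero probability in it equals 1, and the feasible solutions are exactly the independent sets of a given graph. With Zuckerman's theorem, the same construction excludes every constant approximation factor on general networks, unless P = NP. A separate short reduction proves NP-hardness and the FPTAS exclusion for dynamic routing.**

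***Index Terms*—Software-defined networking, proactive flow setup, NP-hardness, independent set.**

## I. Introduction

When a mobile user reaches a new small cell, its traffic waits until the controller has installed flow rules there. Installing rules in advance removes this wait, but it consumes link bandwidth and switch memory (TCAM). The controller must therefore choose which possible moves to prepare for.

Zeng et al. [1] model this choice as maximizing the total flow setup hit ratio (FSHR). The problem is called PFSDF when flows follow given default paths, and PFSDY when the controller also chooses the paths. Their central complexity result [1, Theorem 1] is that PFSDF is NP-hard and has no FPTAS unless P = NP. Their appendix also asserts strong NP-hardness, and [1, Theorem 2] is the companion statement for PFSDY.

This paper shows that the hardness of PFSDF needs no knapsack arithmetic, because conflicts between paths already suffice. It contains the following results.

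- We prove [1, Theorem 1] in full, including strong NP-hardness, by gluing paths together along the edges of a graph. The only outside fact used is the NP-hardness of maximum independent set.
- The same construction shows that approximating PFSDF within a factor $|\mathbb U|^{1-\delta}$ is NP-hard on general networks, for each fixed $0<\delta<1$. Here $\mathbb U$ is the set of users.
- We prove [1, Theorem 2] by a direct reduction on a tree.

Section II reviews earlier arguments and Section III illustrates the idea. Section IV defines the problems and states the hardness results. Section V, which is independent of the rest, records a correction needed by the approximation guarantee of [1]. Section VI concludes, and Appendix A contains the main proof.

## II. Related Work

The relevant arguments are based either on knapsacks or on conflict graphs.

### A. Arguments Based on Knapsacks

The only earlier proof of the theorem that we know is [1, Appendix A]. It encodes $n$ items and $m$ knapsacks by $nm$ users in a four-layer network, turning weights into demands and prices into probabilities. It then invokes the strong NP-hardness of multiple knapsack and a general criterion for excluding an FPTAS.

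Two steps of that proof need additional care. First, it prevents an item from being packed twice by limiting the TCAM of an intermediate node, whereas PFSDF charges TCAM only where a flow starts. Second, the general criterion requires an integer-valued objective, so the probabilities must be rescaled.

For knapsack problems themselves, an FPTAS is classically excluded by making all profits equal to 1, so that an error below 1 is no error. See [2] for two-dimensional knapsack and [3] for multiple knapsack. We borrow this device. The result of [2] does not transfer directly, since its items have two independent weights, while a flow has the same demand on all its links. Our reduction for dynamic routing combines the device with the one-user-per-item-and-bin encoding of [1].

### B. Arguments Based on Conflict Graphs

Writing independent set as a packing program with one constraint per edge is standard; see Chekuri and Khanna [4]. This shows that general packing programs are hard, but PFSDF is a special case whose constraints must come from paths. Realizing an arbitrary graph through overlapping paths is also a known idea. Golumbic, Lipshteyn and Stern [5] showed that every graph is the edge-intersection graph of paths in a grid.

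Our contribution is to apply these ideas to PFSDF in a form that needs no grid layout and uses one server and shortest default paths. Compared with [1], the proof has no weights, prices or item-to-knapsack assignments, and it does not need the general FPTAS criterion.

## III. Motivation

Suppose that users 1, 2 and 3 are certain to move to cells $s_1,s_2,s_3$, whose default paths to a server $D$ are

$$
\begin{aligned}
Q_1&: s_1\to a\to a'\to \bullet\to\bullet\to D,\\
Q_2&: s_2\to a\to a'\to c\to c'\to D,\\
Q_3&: s_3\to \bullet\to\bullet\to c\to c'\to D.
\end{aligned}
$$

Each $\bullet$ is a separate switch, and all demands and capacities are 1. Users 1 and 2 compete for the link $(a,a')$, users 2 and 3 compete for $(c,c')$, and there is no other conflict. The sets of users that can be served together are thus the independent sets of the graph $1-2-3$. The main proof does the same for an arbitrary graph, with one shared link per edge.

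## IV. Formulation and Analysis

We recall the model of [1] and then state the hardness results.

### A. Network Model

The network is a directed graph $G=(V,L)$ whose nodes are small cells, switches and servers. The set of cells is $\mathbb S$. A link $(u,v)$ has available bandwidth $\mathcal C_{u,v}$, and a node $u$ has $\mathcal C_u$ available TCAM entries.

A user $i\in\mathbb U$ has a destination server $d^i$, a demand $b^i$, and a current cell $\varsigma^i$ with a set $\mathbb S^i$ of neighboring cells. In the next time slot it is at $s\in\mathbb S^i\cup\{\varsigma^i\}$ with probability $\mathcal P^{i,s}$. Each $s\in\mathbb S^i$ gives a *candidate flow* $f^{i,s}$ of demand $b^i$ from $s$ to $d^i$.

### B. Problem Formulation

The controller selects a set $X$ of candidate flows to maximize the total FSHR

$$
\mathcal R(X)=\sum_{f^{i,s}\in X}\mathcal P^{i,s}+\sum_{i\in\mathbb U}\mathcal P^{i,\varsigma^i}. \tag{1}
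$$

On each link, the total demand of the selected flows must not exceed the available bandwidth. The two problems differ in their routes and TCAM constraints.

*1) Default Routing (PFSDF):* The input gives a path from each cell to each server, and flows follow these paths. At most $\mathcal C_s$ selected flows may start at a cell $s$.

*2) Dynamic Routing (PFSDY):* The controller also chooses the route of each flow. At most $\mathcal C_u$ selected flows may leave a node $u$.

We say that a user *enters* a cell $s$ if its current cell is an auxiliary cell $s'$ whose only neighbor is $s$, and it moves to $s$ with probability 1. The cell $s'$ is attached by the single link $(s',s)$, and both have capacity 1. No candidate flow uses either of them. If every user enters some cell, then each user has exactly one candidate flow, and (1) becomes

$$
\mathcal R(X)=|X|. \tag{2}
$$

### C. Problem Complexity

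An FPTAS takes an instance and $\epsilon\in(0,1)$, and returns a feasible solution of value at least $1-\epsilon$ times the optimum. Its running time is polynomial in the input size and $1/\epsilon$.

***Theorem 1:*** *PFSDF is strongly NP-hard and has no FPTAS unless P = NP. This holds even on acyclic networks with one server and shortest default paths, with every demand, capacity and nonzero probability equal to 1.*

*Proof:* The reduction is given in Appendix A. □

***Corollary 1:*** *For each fixed $0<\delta<1$, approximating PFSDF within a factor $|\mathbb U|^{1-\delta}$ is NP-hard.*

*Proof:* Zuckerman [6] proved that approximating maximum clique, or equivalently maximum independent set, within $n^{1-\delta}$ on $n$-vertex graphs is NP-hard. The reduction in Appendix A has $|\mathbb U|=n$ and preserves feasible solutions and their values. □

Dynamic routing needs its own reduction, because the instances of Theorem 1 become maximum flow problems once rerouting is allowed.

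***Theorem 2:*** *PFSDY is strongly NP-hard and has no FPTAS unless P = NP. This holds, for both PFSDY and PFSDF, even on trees in which every candidate flow has a two-link route.*

*Proof:* Bin packing asks whether $n$ items of positive integer sizes $a_1,\dots,a_n$ fit into $k\le n$ bins of capacity $B$. It is strongly NP-complete [7].

Take a switch $h$. For each item $j$, add a cell $s_j$ and a link $(s_j,h)$ of bandwidth $a_j$. For each bin $t$, add a server $D_t$ and a link $(h,D_t)$ of bandwidth $B$. For each pair $(j,t)$, one user enters $s_j$ with demand $a_j$ and destination $D_t$. Give each of these nodes $nk$ TCAM entries, so that TCAM imposes no restriction.

The only route for user $(j,t)$ is $s_j\to h\to D_t$, so PFSDY and PFSDF coincide. Read the selection of this user as placing item $j$ in bin $t$. The links into $h$ say that each item is placed at most once, and the links out of $h$ say that no bin overflows. By (2), the optimum is $n$ exactly when all items fit. This proves strong NP-hardness. An FPTAS with $\epsilon=1/(n+1)$ would return a value above $n-1$ exactly in that case, and so would decide bin packing in polynomial time. □

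## V. Algorithm Analysis for Default Routing

Let $d=|L|+|\mathbb S|$, and let $\ell\ge0$ be an integer. The algorithm PFS-DF of [1] tries every feasible set $A$ of at most $\ell$ flows. For each $A$, it solves the linear programming (LP) relaxation on the other flows with the remaining capacities. Let $X_I$ be the flows of LP value 1, and $X_F$ those of fractional value. The algorithm keeps the best feasible set of the form $A\cup X_I$ or $A\cup\{f\}$ with $f\in X_F$.

By reference to the knapsack literature, [1, Theorem 4] claims the ratio $(\ell+1)/(\ell+d+1)$. That ratio requires a filtering step which the printed algorithm omits.

### A. The Algorithm as Printed

Take a current cell and two neighbors $s$ and $z$, each with one link to a common server, so that $d=6$. The link from $s$ has bandwidth $2M$, cell $s$ has ample TCAM, and $z$ has none. Two large users have demand $M+1$ and move to $s$ with probability 1. Another $2M$ small users have demand 1 and move to $s$ with probability $1/(M+2)$, and otherwise to $z$.

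Only flows at $s$ can be selected. For every feasible $A$, the large flows outside $A$ together demand more than the remaining bandwidth. They also offer more probability per unit of bandwidth than the small flows. Every LP optimum therefore gives value 0 to the small flows outside $A$.

At most one large flow fits, so the output has value at most $1+\ell/(M+2)$. Selecting all the small flows gives $2M/(M+2)$. The quotient tends to $1/2$ as $M\to\infty$, which is below the claimed ratio for every fixed $\ell\ge6$.

### B. The Algorithm With Filtering

Write $P(f)$ for the probability of a flow and $P(X)$ for the sum over a set. Admit a flow $f\notin A$ to the LP only if $A\cup\{f\}$ is feasible and $P(f)\le P(g)$ for all $g\in A$. Take an optimal vertex of this LP. This is the scheme of Caprara et al. [8]. We include its known analysis for completeness, along the lines of [9, Section 1.2].

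***Theorem 3 ([8]):*** *With this modification, PFS-DF has approximation ratio $(\ell+1)/(\ell+d+1)$.*

*Proof:* Let $O$ be optimal, and let $W$ be the total probability of the output. If $|O|\le\ell$, then $O$ itself is tried. Otherwise, consider the trial in which $A$ consists of the $\ell$ most probable flows of $O$. Then $O\setminus A$ is feasible for the LP.

The LP has $d$ constraints besides the variable bounds, so its vertex has $|X_F|\le d$. Let $q$ be the largest probability in $X_F$, or 0 if $X_F$ is empty. The filter gives $W\ge P(A)+q\ge(\ell+1)q$. Hence

$$
P(O)\le P(A)+P(X_I)+dq\le W+\frac{d}{\ell+1}\,W.
$$

Adding the nonnegative constant in (1) to both values preserves the guarantee. □

For $0<\epsilon<1$, the choice $\ell=\lceil d/\epsilon\rceil-d-1$ gives ratio at least $1-\epsilon$. It solves at most $(N+1)^\ell$ LPs, where $N$ is the number of candidate flows. The modified algorithm is thus a polynomial-time approximation scheme for bounded $d$, as intended in [1, Theorem 5].

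## VI. Conclusion

Proactive flow setup with default routing contains maximum independent set, even when all demands, capacities and nonzero probabilities equal 1. This gives a short proof of the hardness theorem of [1] and a stronger inapproximability bound on general networks. It also shows that, unless P = NP, the approximation scheme for bounded networks cannot be extended to all networks. For dynamic routing, strong NP-hardness and the FPTAS exclusion follow from bin packing on a tree.

## Appendix A
## Proof of Theorem 1

*Proof:* Let $H$ be a simple graph with vertices $1,\dots,n$ and edges $e_1,\dots,e_m$. Computing the size $\alpha$ of its largest independent set is NP-hard [7].

*Construction.* Take directed paths $Q_1,\dots,Q_n$ of $2m+1$ links each, which end at a common server $D$ and are otherwise disjoint. For each edge $e_j=\{v,w\}$, merge the $2j$-th links of $Q_v$ and $Q_w$ into one link, tail with tail and head with head. Make the first node of $Q_v$ a cell with default path $Q_v$, and let user $v$ enter it with destination $D$. Set all demands and capacities to 1. This takes polynomial time.

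Only nodes at equal positions on their paths are merged, so every link of the paths advances one position. The network is therefore acyclic, and each $Q_v$ is a shortest path to $D$.

*Feasible sets.* Different merges involve different positions, so $Q_v$ and $Q_w$ share a link exactly when $v$ and $w$ are adjacent in $H$. Each link can carry one flow. The TCAM constraints always hold, since at most one candidate flow starts at each cell. Hence a set of users is feasible exactly when it is independent in $H$. By (2), its value is its size, so the optimum is $\alpha$. All numerical data are 0 or 1, so PFSDF is strongly NP-hard.

*No FPTAS.* With $\epsilon=1/(n+1)$, an FPTAS would find in polynomial time an independent set of size at least $\alpha-\alpha/(n+1)>\alpha-1$. That size is an integer, so it equals $\alpha$. This would imply P = NP. ■
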